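\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\setlist{itemsep=0mm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algor}[thm]{Algorithm}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Peak}{\operatorname{Peak}}

\title{Relay trees and refutation-complete reporting\\ in order-sorted first-order logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies theorem proving by agents that send reports along the edges of a directed graph, using only the language common to the two ends of an edge. The logic is order-sorted first-order logic without equality, over a sort hierarchy known to all agents, with sort predicates confined to the sort module. Kim gave a refutation-complete report procedure for signature trees, assuming that the clauses to be reported can be un-Skolemized. We remove this assumption and give a procedure that is complete on every network with a \emph{relay tree}, a condition that can be tested in polynomial time. Conversely, no report procedure is complete on a network without a relay tree, provided that every function symbol held by several but not all agents can head an argument of a predicate held by all. Under this proviso we obtain an exact characterization of the complete networks on arbitrary directed graphs, cycles included. We also show that, over networks with $n$ agents and a relay tree, the worst-case number of reports in a shortest refutation is exactly $\lceil n^2/4\rceil+n-2$.
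\end{abstract}

\section{Introduction}

In distributed automated theorem proving, a theory is divided among several agents, and one of them, the decider, has to establish a query. We consider the setting in which every agent has a fixed signature and can tell a neighbor only what it knows and can express in their common language. For two agents in First-Order Logic (FOL), Craig's interpolation theorem~\cite{craig} says that nothing is lost by this restriction. For more agents, the answer depends on how the signatures are placed on the communication graph.

Amir and McIlraith~\cite{amir} gave complete message-passing procedures for FOL theories partitioned along a tree. Keisler and Keisler~\cite{kk1,kk2} introduced signature networks on directed graphs. They proved that a network containing a signature tree is complete, gave necessary conditions in terms of peaks, and showed that a signature tree is necessary on acyclic graphs. The related question of when pairwise consistent database relations are globally consistent was settled by Beeri, Fagin, Maier and Yannakakis~\cite{bfmy}. There, in effect, all pairs of agents can communicate. We know of no earlier characterization that covers arbitrary directed graphs.

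Kim~\cite{kim} brought signature networks to Order-Sorted FOL (OSFOL). The main theorem of~\cite{kim} states that a report procedure based on resolution is refutation-complete under two restrictions. The network must be a signature tree, and the terms removed from outgoing clauses must be \emph{acceptable} for an un-Skolemization procedure derived from McCune's~\cite{mccune}. Acceptability requires that the arguments of these terms be distinct variables, that their argument sets be nested, and that no two of them in a clause have the same head. It is a condition on derived clauses, and resolution does not preserve it.

We remove the second restriction and determine how far the first can be relaxed. A relay tree is a tree on the agents, not necessarily a subgraph of the network, whose edges can be simulated by directed paths with enough vocabulary. For the logic specified in Section~\ref{sec:syntax}, we prove the following.
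\begin{enumerate}[(1)]
\item On every network with a relay tree, a resolution-based report procedure is sound and refutation-complete, with no acceptability assumption (Theorem~\ref{thm:complete}).
\item An \emph{observable} network is refutation-complete if and only if it has a relay tree, and the existence of a relay tree is decidable in polynomial time (Theorem~\ref{thm:main}). Observability is a condition on the function symbols held by several but not all agents, and is automatic when there are none. The report completeness of~\cite{kk1} is characterized under the same hypothesis (Corollary~\ref{cor:kk}).
\item With $n$ agents and a relay tree, every unsatisfiable knowledge base has a refutation with at most $\lceil n^2/4\rceil+n-2$ reports. This bound is attained for every $n$ (Theorem~\ref{thm:count}).
\end{enumerate}
The logical step in (1) adapts known methods to sorts: interpolation by resolution, due to Slagle~\cite{slagle} and also used in~\cite{amir,kim}, and the replacement of terms by quantified variables, due to Huang~\cite{huang} and justified through Herbrand's theorem by Wernhard~\cite{wernhard}. The main contributions are (2) and (3).

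Section~\ref{sec:prelim} fixes the logic and defines networks and relay trees. Section~\ref{sec:main} describes the procedure and proves the three results in turn. Section~\ref{sec:end} discusses their scope.

\section{Preliminaries}
\label{sec:prelim}

This section collects the definitions and the published results that we need. More on OSFOL can be found in~\cite{frisch,kim,weibel}.

\subsection{Syntax and semantics}
\label{sec:syntax}

We fix a finite lattice of sorts, ordered by $\preceq$. Its least element denotes the empty set and is not used for variables or in declarations. From now on, ``sort'' means any other element. Each predicate symbol has one list of argument sorts, and each function symbol has one list of argument sorts and a result sort. Constants and propositional letters are the symbols with no arguments. The sort $[t]$ of a term is its declared sort if $t$ is a variable, and the result sort of its head otherwise. A term $t$ may fill an argument place of sort $s$, or replace a variable of sort $s$, if $[t]\preceq s$. All terms, formulae and substitutions are well-sorted in this sense.

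A structure interprets the sorts by non-empty sets, with $\preceq$ implying inclusion, and interprets the symbols according to their declarations. There is no equality. As in the hybrid scheme of~\cite{frisch} adopted in~\cite{kim}, sort information is kept in a sort module, which here consists of the hierarchy and the declarations. Sort predicates do not occur outside it. (The sort atoms that~\cite{kim} attaches to Skolem terms repeat the declarations, so we omit them.)

A \emph{signature} is a finite set $X$ of predicate and function symbols, and $\mathcal L(X)$ is the set of sentences over $X$. Every such language contains the empty conjunction, which is true, and the empty clause $\square$, which is false. We write $L(\Gamma)$ for the set of symbols occurring in a set $\Gamma$ of clauses.

\subsection{Resolution procedure}

We write $\Gamma\vdash C$ if the clause $C$ is derivable from $\Gamma$ by order-sorted resolution and factoring. These rules are sound and introduce no new symbols.

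\begin{thm}[\cite{frisch,weibel}]
\label{thm:res}
Let $\Gamma$ be a set of clauses over a signature with a constant of every sort.
\begin{enumerate}[(a)]
\item $\Gamma$ is unsatisfiable iff some finite set of its ground instances is propositionally unsatisfiable, iff $\Gamma\vdash\square$.
\item If a ground clause $C'$ is derivable by resolution from ground instances of $\Gamma$, then $C\theta\subseteq C'$ for some substitution $\theta$ and some $C$ with $\Gamma\vdash C$.
\end{enumerate}
\end{thm}

Since sorts are non-empty, fresh constants can always be added to meet the hypothesis. For a sentence or finite set of sentences $\Phi$, let $\sk(\Phi)$ be its clause form, obtained with fresh Skolem symbols. Then $\sk(\Phi)\models\Phi$, and every model of $\Phi$ expands to a model of $\sk(\Phi)$.

\subsection{Signature networks and relay trees}

A \emph{signature network} consists of a finite directed graph $G=(V,E)$, a signature $L(v)$ for each agent $v\in V$, and a \emph{decider} $D\in V$ reachable from every agent. Directed cycles are allowed. An agent $v$ \emph{holds} the symbols in $L(v)$. A \emph{knowledge base} assigns a finite set $K(v)\subseteq\mathcal L(L(v))$ to each agent. For $W\subseteq V$, we write $L(W)$ and $K(W)$ for the unions over $W$.

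Following~\cite{kk1}, a \emph{report sequence} for $K$ is a finite sequence of \emph{reports} $(u_i,v_i,\psi_i)$ such that
\[
(u_i,v_i)\in E,\qquad \psi_i\in\mathcal L(L(u_i)\cap L(v_i)),\qquad
K(u_i)\cup\{\psi_j: j<i,\ v_j=u_i\}\models\psi_i .
\]
It is a \emph{report refutation} if $K(D)$ together with the sentences reported to $D$ is unsatisfiable. The network is \emph{refutation-complete} if $K$ has a report refutation whenever $K(V)$ is unsatisfiable. As in~\cite{kim}, a query $Q\in\mathcal L(L(D))$ is handled by adding $\neg Q$ to $K(D)$.

For a set $X$ of symbols, let $V_X=\{v:X\subseteq L(v)\}$. An \emph{$X$-path} is a directed path of $G$, possibly of length zero, that lies in $V_X$. Any sentence over $X$ can be forwarded along it.

A \emph{join tree} is a tree with vertex set $V$ in which the holders of each symbol form a connected set. Its edges need not belong to $G$. The \emph{label} of a tree edge $\{u,v\}$ is $L(u)\cap L(v)$. It consists exactly of the symbols held on both sides of that edge. This gives an \emph{exchange rule}: if we delete an edge and reconnect the two parts through two agents that hold its label, we obtain a join tree in which the new edge has the same label.

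A \emph{relay tree} is a rooted join tree, with parent function $\pi$, in which every agent $u$ other than the root has a $B(u)$-path to $\pi(u)$, where
\[
B(u)=L(u)\cap L(\pi(u)).
\]
A chosen path of this kind is the \emph{route} of $u$. The root need not be $D$. A signature tree in the sense of~\cite{kk1,kim} is a relay tree with root $D$ whose routes are single edges.

An undirected graph is \emph{chordal} if it has no induced cycle of length at least four. A vertex $p$ is \emph{simplicial} if the set $N[p]$ consisting of $p$ and its neighbors is a clique.

\begin{thm}
\label{thm:graphs}
\begin{enumerate}[(a)]
\item \textnormal{(Dirac~\cite{dirac})} A finite chordal graph is complete or has two non-adjacent simplicial vertices.
\item \textnormal{(\cite{bfmy})} Given a finite family of finite sets, join two elements if some member of the family contains both. If this graph is chordal and each of its cliques lies in a member, then the family has a join tree.
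\end{enumerate}
\end{thm}

\section{The relay report procedure for automated theorem proving}
\label{sec:main}

We first give the procedure and prove its completeness. We then show that relay trees are necessary on observable networks, and finally count the reports.

\subsection{Reporting arbitrary clauses}

The following operation takes the place of un-Skolemization. Let $B$ be a signature, and let $\phi$ be a finite conjunction of clauses whose predicate symbols are in $B$. We regard $\phi$ as one quantifier-free formula, so its clauses may share variables. A non-variable term is \emph{hidden} if its head is not in $B$.

List the variables and hidden terms occurring in $\phi$, at any depth, as $t_1,\dots,t_k$, without repetition and with proper subterms first. Take new variables $z_i$ of sort $[t_i]$. For the terms occurring in $\phi$, put
\[
t_i^\circ=z_i,\qquad f(s_1,\dots,s_j)^\circ=f(s_1^\circ,\dots,s_j^\circ)\quad(f\in B),
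\]
and obtain $\phi^\circ$ by applying this operation to the arguments of all atoms. The sentence
\[
\mathsf Q_1z_1\cdots\mathsf Q_kz_k\,.\,\phi^\circ ,
\]
where $\mathsf Q_i$ is $\forall$ if $t_i$ is a variable and $\exists$ otherwise, is a \emph{$B$-abstraction} of $\phi$. It is well-sorted because $[t^\circ]=[t]$, and it belongs to $\mathcal L(B)$.

For instance, let $B=\{r\}$. The clause $r(x,f(x),y,g(y))$ is not acceptable in~\cite{kim}, because the argument sets of $f$ and $g$ are not nested. With sorts suppressed, its abstractions include
\[
\forall x\,\exists z\,\forall y\,\exists z'\,.\,r(x,z,y,z')
\quad\text{and}\quad
\forall y\,\exists z'\,\forall x\,\exists z\,.\,r(x,z,y,z').
\]
A single abstraction may lose information. The next lemma shows that, for a given receiver, some abstraction retains enough.

\begin{lem}
\label{lem:abs}
\begin{enumerate}[(a)]
\item The universal closure of $\phi$ entails every $B$-abstraction of $\phi$.
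\item Let $\Gamma$ and $\Delta$ be finite sets of clauses with $\Gamma\cup\Delta$ unsatisfiable and $L(\Gamma)\cap L(\Delta)\subseteq B$. Then some finite conjunction of instances, over $L(\Gamma)\cup B$, of clauses derivable from $\Gamma$ has a $B$-abstraction $\psi$ such that $\{\psi\}\cup\Delta$ is unsatisfiable.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Read the value of each universal $z_j$ as the value of the variable $t_j$, and give each existential $z_i$ the value of $t_i$. This is possible because all variables of $t_i$ are listed before it. Then $t^\circ$ and $t$ always have the same value, so $\phi^\circ$ holds.

(b) Add a fresh constant of every sort. By Theorem~\ref{thm:res}(a), there are finite sets $\Gamma_0$ and $\Delta_0$ of ground instances of $\Gamma$ and $\Delta$ whose union is propositionally unsatisfiable. An atom of $\Gamma_0$ whose predicate is outside $B$ does not occur in $\Delta_0$. Eliminate these atoms from $\Gamma_0$ one at a time by the Davis--Putnam rule: discard tautologies, add all resolvents on the atom, and delete the clauses containing it. Each step preserves unsatisfiability together with $\Delta_0$. By Theorem~\ref{thm:res}(b), each remaining clause has a subclause $C_j\theta_j$ with $\Gamma\vdash C_j$. Let $I$ be the set of these ground subclauses. Its predicates are in $B$, and $I\cup\Delta_0$ is propositionally unsatisfiable.

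In $I$, replace each outermost occurrence of a term $t$ with head outside $L(\Gamma)\cup B$ by a variable $x_t$ of sort $[t]$, using distinct variables for distinct terms. Such heads do not occur in the $C_j$, so the result $\phi$ is a conjunction of instances of the $C_j$ over $L(\Gamma)\cup B$. The substitution $\gamma:x_t\mapsto t$ takes $\phi$ back to $I$ and is injective on the terms of $\phi$.

Let $U$ be the set of all terms occurring, at any depth, in $I\cup\Delta_0$. Order $U$ linearly with proper subterms first. List the variables and hidden terms $t_1,\dots,t_k$ of $\phi$ in the order of their images under $\gamma$, and let $\psi$ be the resulting abstraction.

Suppose that $M$ satisfies $\psi$ and $\Delta$. Interpret any missing symbols arbitrarily, and fix witness functions for the existential quantifiers of $\psi$. Define an element $\val(t)$ of sort $[t]$ by recursion along $U$:
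\begin{itemize}
\item If $t=t_i\gamma$ with $t_i$ hidden, let $\val(t)$ be the witness for $z_i$ when the earlier variables $z_j$ have the values $\val(t_j\gamma)$.
\item For every other $t=f(s_1,\dots,s_j)$, let $\val(t)=f^M(\val(s_1),\dots,\val(s_j))$.
\end{itemize}
Declare a ground atom $p(s_1,\dots,s_j)$ true if $p^M$ holds of $\val(s_1),\dots,\val(s_j)$.

The first case concerns only heads in $L(\Gamma)\setminus B$. Hence $\val$ commutes with every function symbol of $B\cup L(\Delta)$. Consequently an instance $C\theta\in\Delta_0$ has the truth value of $C$ in $M$ under $x\mapsto\val(x\theta)$, and so is true. Likewise $I$, which arises from $\phi^\circ$ by substituting $t_i\gamma$ for $z_i$, has the truth value of $\phi^\circ$ under $z_i\mapsto\val(t_i\gamma)$. This is true by the choice of witnesses. We have satisfied $I\cup\Delta_0$, a contradiction.
\end{proof}

\begin{algor}\normalfont RELAY-REPORT\\
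\label{alg:report}%
Input: a network with a relay tree and its routes, a knowledge base $K$, and a query $Q\in\mathcal L(L(D))$.
\begin{itemize}[leftmargin=*]
\item Add $\neg Q$ to $K(D)$. Each agent $u$ sets $K'(u)=\sk(K(u))$. Skolem symbols are always fresh and are never shared.
\item Each agent $u$ interleaves the following actions so that every available action is eventually performed.
\begin{itemize}
\item \emph{Resolve.} Add a resolvent or factor of clauses of $K'(u)$ to $K'(u)$.
\item \emph{Send} (if $u$ is not the root). Form a finite conjunction of instances of clauses of $K'(u)$ whose predicates are in $B(u)$, using $L(u)$ and the Skolem symbols of $u$. Send a $B(u)$-abstraction of it along the route of $u$. Intermediate agents forward it unchanged.
\item \emph{Receive.} When a sentence $\psi$ completes its route at $u$, add $\sk(\psi)$ to $K'(u)$.
\end{itemize}
\item When the root obtains $\square$, it sends $\square$ along a path to $D$, which returns success.
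\end{itemize}
\end{algor}

\begin{thm}
\label{thm:complete}
On a network with a relay tree, $K(V)\models Q$ iff Algorithm~\ref{alg:report} returns success. The messages of a successful run form a report refutation of $K$ with $\neg Q$ added at $D$. In particular, the network is refutation-complete.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:abs}(a), a sentence originated by $u$ follows from $K'(u)$. It has no Skolem symbols, so it follows from the initial sentences of $u$ and those that $u$ has received. It is in the language of every agent on its route. Thus the messages form a report sequence, and success implies that $K(V)\cup\{\neg Q\}$ is unsatisfiable.

Conversely, suppose $K(V)\models Q$. Enumerate the agents as $u_1,\dots,u_n$, children before parents. We choose successively one sentence $\psi_i$ sent by each $u_i$ with $i<n$. Let $\Gamma_i(v)$ consist of the initial clauses of $v$ and the clauses $\sk(\psi_j)$ for $j<i$ with $\pi(u_j)=v$. We maintain that $\bigcup_{j\ge i}\Gamma_i(u_j)$ is unsatisfiable, which is true for $i=1$.

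For $i<n$, put $\Gamma=\Gamma_i(u_i)$ and $\Delta=\bigcup_{j>i}\Gamma_i(u_j)$. No $u_j$ with $j>i$ is a descendant of $u_i$, and Skolem symbols are not shared. Hence $L(\Gamma)\cap L(\Delta)\subseteq B(u_i)$. Lemma~\ref{lem:abs}(b) supplies an abstraction $\psi_i$ with $\sk(\psi_i)\cup\Delta$ unsatisfiable. Unless the run has already succeeded, $u_i$ eventually has $\Gamma$, derives the required clauses, and sends $\psi_i$. This establishes the assertion for $i+1$.

Finally, the root has the unsatisfiable set $\Gamma_n(u_n)$ and derives $\square$ by Theorem~\ref{thm:res}(a). The last assertion is the case $Q=\square$.
\end{proof}

\noindent\emph{Remark.} The sentences $\psi_1,\dots,\psi_{n-1}$ and the final $\square$ already give a report refutation. It traverses each route once, followed by a path from the root to $D$.

\subsection{The networks on which reporting is complete}

A symbol is \emph{global} if all agents hold it, \emph{private} if exactly one does, and \emph{partial} if at least two but not all do. A network is \emph{observable} if, for each partial function symbol $f$, some global predicate has an argument sort above or equal to the result sort of $f$. This holds if all partial symbols are predicates. It also holds if the agents share one predicate with an argument of the greatest sort. Some hypothesis on function symbols is needed for a converse of Theorem~\ref{thm:complete}: a function symbol that cannot occur in any atom has no effect on reports, yet it can rule out a join tree.

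The following test is a directed version of the Graham--Yu--\"Ozsoyo\u{g}lu reduction of hypergraphs (see~\cite{bfmy}).

\begin{algor}\normalfont RELAY-TREE\\
\label{alg:tree}%
Input: a signature network.
\begin{itemize}[leftmargin=*]
\item Set $W=V$.
\item While there are distinct $u,w\in W$ with an $\bigl(L(u)\cap L(W\setminus\{u\})\bigr)$-path from $u$ to $w$, choose any such pair, set $\pi(u)=w$, and remove $u$ from $W$. The path may pass through agents outside $W$.
\item Accept if $|W|=1$, and reject otherwise.
\end{itemize}
\end{algor}

We show that rejection always yields a counterexample in which each partial symbol carries just one bit. Let $P$ be the set of partial symbols, and regard them also as propositional variables. An \emph{obstruction} is a family of satisfiable propositional formulae $\phi_v$ over $L(v)\cap P$, one for each agent, such that
\begin{enumerate}[(O1)]
\item $\bigwedge_v\phi_v$ is unsatisfiable;
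\item for each edge $(u,v)$, every assignment satisfying $\phi_v$ agrees on $L(u)\cap L(v)\cap P$ with some assignment satisfying $\phi_u$.
\end{enumerate}

\begin{lem}
\label{lem:obs}
If an observable network has an obstruction, then there is a knowledge base $K$ with no report refutation such that each $K(v)$ is satisfiable and $K(V)$ is not.
\end{lem}

\begin{proof}
For $\alpha:P\to\{0,1\}$, define a structure $M_\alpha$ in which every sort is $\{0,1\}$. A partial predicate $p$ holds of all tuples if $\alpha(p)=1$ and of none otherwise. A partial function $f$ has the constant value $\alpha(f)$. Every other predicate holds of the tuples containing a $1$, and every other function is constantly $0$.

For a partial predicate $p$, let $b_p$ be the universal closure of $p(\bar x)$. For a partial function $f$, let $b_f$ be the universal closure of an atom $g(\bar y,f(\bar x),\bar y')$ with $g$ global and all variables distinct. For each $a\in P$, the sentence $b_a$ is available to every holder of $a$, and $M_\alpha\models b_a$ iff $\alpha(a)=1$.

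Let $K(v)$ consist of $\phi_v$ with each $a$ replaced by $b_a$. Then $K(V)$ is unsatisfiable by (O1), and $M_\alpha\models K(v)$ whenever $\alpha\models\phi_v$. We claim that such an $M_\alpha$ also satisfies every report $(u,v,\psi)$ in any report sequence. Choose $\beta\models\phi_u$ as in (O2). By induction along the sequence, $M_\beta$ satisfies $K(u)$ and all earlier reports to $u$, so it satisfies $\psi$. The structures $M_\alpha$ and $M_\beta$ agree on the symbols of $\psi$, which proves the claim. Since $\phi_D$ is satisfiable, no report sequence is a refutation.
\end{proof}

For the next three lemmas, assume that \emph{there is no obstruction}, and fix a non-empty set $P_0\subseteq P$. Put $\ell(v)=L(v)\cap P_0$. A \emph{face} is a non-empty subset of some $\ell(v)$. Let $H$ be the graph on $P_0$ whose edges are the two-element faces.

The first lemma does not use the directions of the edges. It is a two-valued form of the necessity of acyclicity in~\cite{bfmy}; compare~\cite{ak}.

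\begin{lem}
\label{lem:acyclic}
Every non-empty clique of $H$ is a face, and $H$ is chordal. Hence the family $(\ell(v))_{v\in V}$ has a join tree $J$.
\end{lem}

\begin{proof}
Suppose $X$ is a minimal non-empty clique that is not a face. Then $|X|\ge3$. Let $\phi_v$ say that at most one member of $X\cap L(v)$ is true, and that exactly one is true if $|X\cap L(v)|=|X|-1$. Consider an edge $(u,v)$. If $X\cap L(u)\subseteq L(v)$, then $\phi_v$ implies $\phi_u$. Otherwise, starting from a model of $\phi_v$, we can reset the members of $X\cap L(u)$ that $v$ lacks so that exactly one member of $X\cap L(u)$ is true. Thus (O2) holds.

Every $X\setminus\{a\}$ with $a\in X$ is a face. A common model $\alpha$ would therefore satisfy $\sum_{b\in X}\alpha(b)-\alpha(a)=1$ for all $a\in X$. It would be constant on $X$, with $(|X|-1)\alpha(a)=1$, which is impossible. So we have an obstruction.

Next suppose $H$ has an induced cycle of length at least four. Each agent holds at most two of its vertices, and if it holds two they are consecutive. Attach $a\leftrightarrow\neg b$ to one edge $\{a,b\}$ of the cycle, and $a\leftrightarrow b$ to every other edge $\{a,b\}$. Let $\phi_v$ be the formula of the edge held by $v$, or true if there is none. Then (O1) holds. Either value of one variable extends to a model of an edge formula, so (O2) holds as well. This is again an obstruction. Theorem~\ref{thm:graphs}(b) now gives $J$.
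\end{proof}

For a face $X$, a \emph{peak} of $X$ is a strongly connected component of $G[V_X]$ from which no edge leads to the rest of $V_X$. Part (a) of the next lemma is a form of the peak property of~\cite{kk1}. It allows us to write $\Peak(X)$, and it implies that every agent of $V_X$ has an $X$-path to every agent of $\Peak(X)$.

We say that $X$ \emph{sees} a symbol $y\in P_0$ if some agent of $\Peak(X)$ holds $y$. That agent reaches all of $\Peak(X\cup\{y\})$ by $X$-paths, which cannot leave $\Peak(X)$. Therefore
\begin{equation}
\label{eq:see}
X\text{ sees }y\quad\Longrightarrow\quad \Peak(X\cup\{y\})\subseteq\Peak(X).
\end{equation}

\begin{lem}
\label{lem:chain}
\begin{enumerate}[(a)]
\item Every face has exactly one peak.
\item There is no sequence of faces $Y_0,\dots,Y_m$ with $m\ge1$ such that each $Y_{i-1}\cup Y_i$ is a face, each $Y_i$ with $i>0$ contains a symbol not seen by $Y_0$, and each $Y_i$ with $i<m$ contains a symbol not seen by $Y_m$.
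\end{enumerate}
\end{lem}

\begin{proof}
Call a propositional formula over a face $F$ \emph{loose on $F$} if changing any one variable of $F$ in a falsifying assignment makes it true. Suppose that $\chi_i$ is loose on $F_i$, and that $Z_i$ is a peak of $F_i$, with the $Z_i$ pairwise disjoint. We claim that $\bigwedge_i\chi_i$ is satisfiable.

Give $\chi_i$ to the agents of $Z_i$ and the true formula to all other agents. For an edge $(u,v)$ with $u\in Z_i$, either $v\in Z_i$ and the two formulae coincide, or $v$ lacks a variable of $F_i$. In the latter case we can change that variable, if necessary, to satisfy $\chi_i$. So (O2) holds. Each $\chi_i$ is satisfiable and there is no obstruction, so (O1) fails. This proves the claim.

Let $e(X)$ say that an even number of members of $X$ are true. Both $e(X)$ and $\neg e(X)$ are loose on $X$, so $X$ cannot have two peaks. It has at least one because $G[V_X]$ is finite and non-empty. This proves (a).

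For (b), take a shortest such sequence. Then $Y_i\cup Y_j$ is not a face for $j\ge i+2$, since otherwise the terms between them could be deleted. Consider the following faces and formulae:
\[
\begin{array}{ll}
F_0=Y_0, & \chi_0=e(Y_0),\\
F_i=Y_{i-1}\cup Y_i, & \chi_i=\bigl(e(Y_{i-1})\rightarrow e(Y_i)\bigr)\quad(1\le i\le m),\\
F_{m+1}=Y_m, & \chi_{m+1}=\neg e(Y_m).
\end{array}
\]
The formulae are jointly unsatisfiable. Each implication is loose: if it is false, changing a variable of $Y_{i-1}$ falsifies its premise, and changing any other variable of $F_i$ verifies its conclusion.

Let $i<j$. Unless $(i,j)$ is $(0,1)$, $(m,m+1)$, or $(0,2)$ with $m=1$, the set $F_i\cup F_j$ contains two non-consecutive terms of the sequence, so $V_{F_i}\cap V_{F_j}=\emptyset$. In the exceptional cases the peaks are still disjoint, because no agent of $\Peak(Y_0)$ holds all of $Y_1$ and no agent of $\Peak(Y_m)$ holds all of $Y_{m-1}$. This contradicts the claim.
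\end{proof}

The central step is to find a symbol whose holders can all reach one agent without giving up any of their symbols in $P_0$.

\begin{lem}
\label{lem:key}
There are a symbol $p\in P_0$ and an agent $z$ such that every holder $u$ of $p$ has an $\ell(u)$-path to $z$.
\end{lem}

\begin{proof}
It suffices to find a simplicial vertex $p$ of $H$ such that every face containing $p$ sees every member of $N[p]$. Indeed, $N[p]$ is then a face, and we take $z\in\Peak(N[p])$. If $u$ holds $p$, then $\ell(u)\subseteq N[p]$, and repeated use of \eqref{eq:see} gives $z\in\Peak(\ell(u))$.

Suppose there is no such $p$. Call $(X,C)$ a \emph{blind pair} if $X$ is a face, $C$ is a connected component of $H-X$, the face $X$ sees no member of $C$, and $X\cup\{y\}$ is a face for some $y\in C$.

\emph{Step 1: every simplicial vertex $p$ lies in the face of some blind pair.}
By our supposition, there are a face $X\ni p$ and a symbol $y$ not seen by $X$ such that $X\cup\{y\}$ is a face. Choose them with $X$ maximal, and let $C$ be the component of $y$ in $H-X$.

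Suppose $X$ sees a member of $C$. Take a shortest path $y=y_0,\dots,y_k$ in $C$ from $y$ to the set of symbols seen by $X$. Then $k\ge1$, and $X$ does not see $y_{k-1}$. Each $x\in X$ is adjacent to $y_0$ and $y_k$. It is adjacent to every $y_i$, since a gap between two successive neighbors of $x$ on this induced path would give an induced cycle of length at least four. By Lemma~\ref{lem:acyclic}, $X\cup\{y_{k-1},y_k\}$ is a face. By \eqref{eq:see}, $X\cup\{y_k\}$ does not see $y_{k-1}$. This contradicts maximality, so $(X,C)$ is a blind pair.

\emph{Step 2: there are blind pairs $(X,C)$ and $(X',C')$ such that $C$ meets $X'$ and $C'$ meets $X$.}
Blind pairs exist by Step 1 and Theorem~\ref{thm:graphs}(a). Choose $(X,C)$ with $|C|$ least. Since $X$ is a clique, Theorem~\ref{thm:graphs}(a) gives a simplicial vertex $p$ of $H[X\cup C]$ that lies in $C$. All neighbors of $p$ in $H$ lie in $X\cup C$, so $p$ is simplicial in $H$.

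Take a blind pair $(X',C')$ with $p\in X'$. The set $C'$ contains a neighbor of $p$, so it meets $X\cup C$. If it missed $X$, then by connectedness it would lie in $C\setminus\{p\}$, contrary to minimality. Hence $C'$ meets $X$, while $p\in C\cap X'$.

\emph{Step 3: these pairs contradict Lemma~\ref{lem:chain}(b).}
If $X\cup X'$ is a face, then $X,X'$ is already a forbidden sequence. Otherwise $V_X$ and $V_{X'}$ are disjoint subtrees of the join tree $J$. Let $w_0,\dots,w_k$ be the shortest path in $J$ from the first to the second, and put $Y_i=\ell(w_{i-1})\cap\ell(w_i)$ for $1\le i\le k$.

The edge $\{w_{i-1},w_i\}$ separates $V_X$ from $V_{X'}$. A symbol of $P_0\setminus Y_i$ is held on only one side of it, and two such symbols that are adjacent in $H$ are held on the same side. Now $C$ is connected. It has a member held in $V_X$, by the definition of a blind pair, and a member held in $V_{X'}$, by Step 2. Thus $C$ meets $Y_i$. By symmetry, so does $C'$. Therefore $X,Y_1,\dots,Y_k,X'$ is a forbidden sequence.
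\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
For an observable signature network, the following are equivalent.
\begin{enumerate}[(i)]
\item The network is refutation-complete.
\item The network has no obstruction.
\item Algorithm~\ref{alg:tree} accepts, whatever choices it makes.
\item The network has a relay tree.
\end{enumerate}
For every signature network, observable or not, Algorithm~\ref{alg:tree} decides in polynomial time whether a relay tree exists, and constructs one if so.
\end{thm}

\begin{proof}
Lemma~\ref{lem:obs} gives (i)$\Rightarrow$(ii), and Theorem~\ref{thm:complete} gives (iv)$\Rightarrow$(i).

(ii)$\Rightarrow$(iii). Let $P_W$ be the set of partial symbols held by at least two members of $W$. If $|W|\ge2$ and $u\in W$, then $L(u)\cap L(W\setminus\{u\})$ consists of $L(u)\cap P_W$ and the global symbols. So $u$ can be removed exactly when it has an $(L(u)\cap P_W)$-path to another member of $W$. The algorithm maintains the following invariant:
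\begin{equation}
\label{eq:inv}
\text{every } x\in V\text{ has an }(L(x)\cap P_W)\text{-path to some member of }W.
\end{equation}
Initially, paths of length zero suffice. If the path of $x$ ends at the agent $u$ being removed, then $L(x)\cap P_W\subseteq L(u)\cap P_W$, so it can be continued to $\pi(u)$. Since $P_W$ can only shrink, \eqref{eq:inv} is preserved.

Suppose $|W|\ge2$. If $P_W=\emptyset$, take $w\in W$ reachable from $D$, as given by \eqref{eq:inv}. Any other member of $W$ reaches $w$ through $D$ and can be removed. If $P_W\ne\emptyset$, apply Lemma~\ref{lem:key} with $P_0=P_W$ to obtain $p$ and $z$. By \eqref{eq:inv}, $z$ has an $\ell(z)$-path to some $w\in W$. Since $p\in P_W$, some $u\in W\setminus\{w\}$ holds $p$. This agent has an $\ell(u)$-path to $z$, and in particular $\ell(u)\subseteq\ell(z)$. Hence $u$ has an $\ell(u)$-path to $w$ and can be removed.

(iii)$\Rightarrow$(iv). Any accepting run defines a rooted tree. If $u$ is removed while another holder of one of its symbols remains, then $\pi(u)$ holds that symbol. So the holders of each symbol are connected in the tree. Moreover $B(u)=L(u)\cap L(W\setminus\{u\})$ at the time of removal, so the paths found are routes.

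The algorithm needs $O(|V|^2)$ graph searches. Its behavior and the existence of a relay tree depend only on which agents hold which symbols. Replacing all symbols by propositional letters makes any network observable, which proves the last assertion.
\end{proof}

In~\cite{kk1} the decider does not circulate the negation of its query. Call a network \emph{report complete at $D$} if, whenever $Q\in\mathcal L(L(D))$ and $K(V)\models Q$, there is a report sequence for $K$ such that $K(D)$ and the reports to $D$ entail $Q$.

\begin{cor}
\label{cor:kk}
An observable network is report complete at $D$ iff it has a relay tree with root $D$. This can be decided in polynomial time.
\end{cor}

\begin{proof}
If $D$ is the root, it only forwards sentences in Algorithm~\ref{alg:report}. The messages then form a report sequence for $K$ without $\neg Q$, and Theorem~\ref{thm:complete} gives report completeness.

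Conversely, assume report completeness and $|V|\ge2$. Adjoin a new decider $D'$ and the edge $(D,D')$, and let $D'$ hold the non-private symbols of $D$. The enlarged network is observable. It is also refutation-complete: if $K(V)\cup K(D')$ is unsatisfiable, then $D$ can establish $\neg\bigwedge K(D')$ and report it to $D'$. By Theorem~\ref{thm:main} it has a relay tree.

The root of any such tree is $D'$, which has no outgoing edge. By the join tree property, $B(D)=L(D')$. Each child $c$ of $D$ therefore has $B(c)\subseteq B(D)$. By the exchange rule we can reattach $c$ to $\pi(D)$, concatenating the two routes. Now delete the leaf $D$ and put $D$ in the place of $D'$. Routes that ended at $D'$ lose their last edge, and the private symbols of $D$ affect no label. We obtain a relay tree with root $D$. These implications also show that it suffices to run Algorithm~\ref{alg:tree} on the enlarged network.
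\end{proof}

\subsection{The number of reports}

On a signature tree with $n$ agents, $n-1$ reports suffice. On a relay tree, information may have to pass through the same agents many times. We now determine the exact cost.

Adjoin an agent $\infty$ with empty signature and the single edge $(D,\infty)$. A \emph{plan} is a join tree on $V\cup\{\infty\}$ with root $\infty$, together with sets $A_u\subseteq V$ for $u\in V$, such that
\begin{enumerate}[(P1)]
\item $u\in A_u$, and $\pi(v)\in A_u$ for all $v\in A_u\setminus\{u\}$;
\item $G[A_u]$ is strongly connected, all members of $A_u$ hold $B(u)$, and some member has an edge to $\pi(u)$;
\item any two of the sets are disjoint or nested.
\end{enumerate}
Let $T_u$ consist of $u$ and its descendants. By (P1), $A_u\subseteq T_u$. Together with (P3), this gives
\begin{equation}
\label{eq:nest}
v\in A_u\setminus\{u\}\quad\Longrightarrow\quad A_v\subseteq A_u\setminus\{u\}.
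\end{equation}
By (P2), the tree of a plan is a relay tree in which $u$ has a route of length at most $|A_u|$.

\begin{lem}
\label{lem:plan}
A network with $n$ agents and a relay tree has a plan with $\sum_{u\in V}|A_u|\le\lceil n^2/4\rceil+n-1$.
\end{lem}

\begin{proof}
We first show that a plan exists. Making the old root a child of $\infty$ gives a relay tree with root $\infty$. Among all such trees and choices of routes, minimize the total length of the routes. Then the route of $u$ stays in $T_u$ until its last step. Otherwise the exchange rule would let us reattach $u$ to an earlier agent of the route outside $T_u$.

Let $A_u$ be the set of agents reachable from $u$ by $B(u)$-paths inside $T_u$. If $x\in A_u$, then every label on the tree path from $x$ to $u$ contains $B(u)$. Concatenating the corresponding routes leads from $x$ to $u$ inside $T_u\cap V_{B(u)}$, through $\pi(x)$ if $x\ne u$. This proves (P1) and strong connectivity. The route of $u$ supplies the edge required in (P2). If $A_u$ meets $A_v$ and $u\ne v$, we may assume $v\in T_u$. By (P1), both $v$ and $\pi(v)$ lie in $A_u$. Hence $B(u)\subseteq B(v)$ and $A_v\subseteq A_u$, which proves (P3).

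Now choose, among all plans, one with $\sum_u|A_u|$ least. We claim that $A_u=A_c\cup\{u\}$ never holds with $c\ne u$. Suppose it does, and put $w=\pi(u)$. By (P1), $\pi(c)=u$. If $(u,w)$ is an edge, replacing $A_u$ by $\{u\}$ gives a smaller plan. So some member of $A_c$ has an edge to $w$. By strong connectivity, there is also an edge $(u,x)$ with $x\in A_c$.

Apply the exchange rule twice. First replace the tree edge $\{u,w\}$ by $\{c,w\}$, which is allowed because $c\in A_u$. Then replace $\{c,u\}$ by $\{x,u\}$, which is allowed because $x\in A_c$. Now $c$ has parent $w$, the agent $u$ has parent $x$, and no other parent has changed. Replace $A_u$ by $\{u\}$ and keep all other sets.

Conditions (P2) and (P3) hold, since the new label at $c$ is the old $B(u)$. For (P1), consider a set $A_v$ with $v\notin\{u,c\}$ that contains $u$ or $c$. By the old (P1) it contains $u$ and $w$, and by \eqref{eq:nest} it contains $x$. Also $u\notin A_c$. So (P1) holds and we have a smaller plan, which proves the claim.

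By (P3) and \eqref{eq:nest}, inclusion arranges the $n$ sets $A_u$ in a rooted forest in which the subtree at $A_u$ has $|A_u|$ nodes. By the claim, no node has exactly one child. Let $n_k$ be the number of nodes of depth at least $k$, so that $\sum_u|A_u|=\sum_{k\ge0}n_k$ and $n_0=n$. Every non-empty level of depth $k\ge1$ has at least two nodes. Hence, for $k\ge1$, either $n_k=0$ or $2\le n_k\le n+1-2k$. The terms of $n-1,n-3,\dots$ that are at least $2$ sum to $\lceil n^2/4\rceil-1$, and the bound follows.
\end{proof}

\begin{thm}
\label{thm:count}
On a network with $n$ agents and a relay tree, every knowledge base with $K(V)$ unsatisfiable has a report refutation with at most
\[
\lceil n^2/4\rceil+n-2
\]
reports. For every $n\ge1$, there are such a network and an unsatisfiable knowledge base of propositional Horn clauses for which no report refutation is shorter.
\end{thm}

\begin{proof}
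Take a plan from Lemma~\ref{lem:plan}, and regard $\infty$ as the decider, with $K(\infty)=\emptyset$. By the remark after Theorem~\ref{thm:complete}, there is a refutation with at most $\sum_u|A_u|$ reports. The reports to $\infty$ are jointly unsatisfiable, so there is at least one, and all of them come from $D$. Deleting them leaves a report refutation in the original network. This proves the upper bound.

The lower bound is trivial for $n=1$. For $n=2$, give $p$ to one agent and $\neg p$ to the decider.

For $n=2m+1$ with $m\ge1$, take agents $D=u_0,u_1,\dots,u_m$ and $x_1,\dots,x_m$, with edges
\[
(u_0,u_i),\qquad (u_i,x_i),\qquad (x_i,u_{i-1})\qquad(1\le i\le m).
\]
Using propositional letters $p_1,\dots,p_m,q_1,\dots,q_m$, put
\[
\begin{array}{ll}
L(u_i)=\{p_i,\dots,p_m,q_{i+1}\}, & K(u_i)=\{p_i\wedge q_{i+1}\rightarrow p_{i+1}\},\\
L(x_i)=\{p_{i+1},\dots,p_m,q_i\}, & K(x_i)=\{q_i\}.
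\end{array}
\]
Here $p_0$ and $q_{m+1}$ are omitted, and the head $p_{m+1}$ means $\square$. The union of these clauses is unsatisfiable. There is a relay tree with root $u_m$, given by $\pi(x_i)=u_{i-1}$ and $\pi(u_i)=u_{i+1}$. The route of $u_i$ is
\begin{equation}
\label{eq:route}
u_i,\ x_i,\ u_{i-1},\ \dots,\ x_1,\ u_0,\ u_{i+1}.
\end{equation}
For $n=2m+2$, subdivide $(x_1,u_0)$, in both the graph and the tree, by an agent $y$ with $L(y)=\{p_1,\dots,p_m,q_0,q_1\}$ and $K(y)=\{q_1\rightarrow q_0\}$. Replace $q_1$ by $q_0$ in $L(u_0)$ and $K(u_0)$. In both networks, no letter in the body of an agent's clause is held by an immediate successor of that agent.

Given a report sequence, maintain sets $R(v)$ of letters as follows, counting $\square$ as a letter held by everyone. Start with empty sets. Whenever the body of the clause of $v$ lies in $R(v)$, the clause \emph{fires} and its head is added. At a report from $u$ to $v$, add to $R(v)$ the members of $R(u)$ that $v$ holds.

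We show by induction that each report $(u,v,\psi)$ is entailed by the members of $R(u)$ that $v$ holds. This is clear if $\square\in R(u)$. Otherwise take a model of these letters, and reset each letter of $L(u)\setminus L(v)$ to be true exactly if it is in $R(u)$. This does not affect $\psi$. All of $R(u)$ is now true, and hence so are the earlier reports to $u$. The clause of $u$ is true too, because either it has fired or one of its body letters is false. Thus $\psi$ is true.

It follows that $\square\in R(D)$ at the end of any report refutation. Otherwise, making exactly the letters of $R(D)$ true would satisfy $K(D)$ and all reports to $D$.

Each letter is the head of only one clause. Hence the clauses of $u_0,\dots,u_m$ first fire at times $\tau_0<\dots<\tau_m$. Suppose $n=2m+1$. In the interval $(\tau_i,\tau_{i+1}]$, the letter $p_{i+1}$ travels from $u_i$ to $u_{i+1}$. The only path between these agents through holders of $p_{i+1}$ is \eqref{eq:route}, so each of its $2i+1$ edges carries a report in this interval. After $\tau_m$, the letter $\square$ travels along the $2m$ edges from $u_m$ to $u_0$.

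So far we have counted the edge $(x_i,u_{i-1})$ only at times after $\tau_i$. It must also carry $q_i$ by time $\tau_{i-1}$, which accounts for $m$ further reports. The total is at least
\[
\sum_{i=0}^{m-1}(2i+1)+2m+m=m^2+3m=\lceil n^2/4\rceil+n-2 .
\]
For $n=2m+2$, each of the $m$ paths starting at $u_1,\dots,u_m$ gains an edge, and both $(x_1,y)$ and $(y,u_0)$ must be used by time $\tau_0$. The total is at least $m^2+4m+1$, which again equals $\lceil n^2/4\rceil+n-2$.
\end{proof}

\noindent\emph{Remarks.} If $G$ is acyclic, every $A_u$ in a plan is a singleton, so a network with a relay tree contains a signature tree. For observable networks, Theorem~\ref{thm:main} thus recovers the acyclic characterization of~\cite{kk1}. With cycles the class is strictly larger. A spanning signature tree, with any root, would give refutations with at most $2(n-1)$ reports, whereas the networks above need more once $n\ge5$.

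\section{Concluding remarks}
\label{sec:end}

We have extended the completeness theorem of~\cite{kim} from acceptable clauses on signature trees to arbitrary clauses on networks with relay trees. Among observable networks no further extension is possible, whatever procedure generates the reports.

The results have three limitations. First, Algorithm~\ref{alg:report} is a semi-decision procedure, and we make no claim about its efficiency. Theorem~\ref{thm:count} counts the reports in a shortest refutation, not their sizes or the reports sent while searching for it. Second, we have not treated overloaded declarations, equality, or sort predicates inside knowledge bases. Third, on networks that are not observable, a relay tree is sufficient but need not be necessary. An exact criterion there would have to take the declarations of the function symbols into account.

\end{document}
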